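\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}

\title{\bf Three Supermartingales and a Volume Bound:\\ A Short Proof of Exact Recovery with the $l_1$-norm Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorems of Kim and Lavaei on identifying a linear system under adversarial, nonzero-mean attacks. They state that the $l_1$-norm estimator returns the true matrix after a finite time if the attacks have balanced signs, or if they are arbitrary but occur with probability below $0.5$. First, we observe that in both cases the slope of the loss along a fixed direction is the gain in a favorable game, which three applications of Ville's inequality control. Second, we show by convexity that a single failing direction would spoil a definite fraction of the unit ball. The argument needs no symmetrizing attack, no count of attack times, no imported small-ball lemma, and no net. It also shortens the recovery time and holds at all later times simultaneously.
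\end{abstract}

\section{Introduction}

Linear system identification asks for the matrix $A^*\in\R^{d\times d}$ in $x_{t+1}=A^*x_t+w_t$, given one trajectory of states. When the disturbances $w_t$ are independent and centered, least squares has an error of order $1/\sqrt{T}$ after $T$ steps \cite{simchowitz}. When they are often zero, a non-smooth loss can remove the error altogether. This was studied for regression models with outliers in \cite{xu,bako}, and for attacks that enter the dynamics in \cite{feng,yalcin,zhang}.

Kim and Lavaei \cite{kim} treated sub-Gaussian attacks that depend on the past and have nonzero mean. With an attack occurring at each time with probability $p$, they considered two scenarios, to each of which we attach a number $\gamma$:
\begin{enumerate}
\item each entry of an attack is as likely to be positive as negative, and $0<p<1$; here $\gamma=1-p$;
\item the signs are unrestricted, and $0<p<0.5$; here $\gamma=1-2p$.
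\end{enumerate}
Their main result \cite[Theorems 2 and 3]{kim} is that $A^*$ is the unique minimizer of $\sum_{t<T}\|x_{t+1}-Ax_t\|_1$ with probability at least $1-\delta$ once
\begin{equation}\label{target}
T\ge \frac{C\,d\,\max\{1,\tau^{10}\}}{p\,\gamma^2(1-\|A^*\|_2)^2}\,
\max\Bigl\{1,\ \log\frac{d\,\tau}{\delta\,\gamma\,(1-\|A^*\|_2)}\Bigr\}.
\end{equation}
Here $C$ is an absolute constant and $\tau$ is a condition number of the attacks, defined in Section~\ref{sec:problem}.

The proof in \cite{kim} handles clean and attacked times separately. The clean times require a small-ball lemma from \cite{zhang} and a count of the attacks that are followed by a clean step. The attacked times require a moment generating function conditioned on the whole sign sequence, future signs included. A net and a further tail bound give uniformity over directions. Scenario 2 is then reduced to Scenario 1 by adding a fictitious attack and letting its size tend to zero. The reduction to symmetric signs recurs for partial observations \cite{partial} and, together with the net, for nonlinear systems \cite{huber,composite}.

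In this paper, we do not separate the two kinds of times. Along a direction $y$, step $t$ adds $\pm|y^\top x_t|$ to the slope of the loss. The stake $|y^\top x_t|$ is fixed by the past, and in either scenario the sign has conditional mean at least $\gamma$. It therefore suffices to show that the stakes are neither too small nor too large, and a volume comparison then covers all directions. This proves \eqref{target} in both scenarios at once, with $\tau^6$ in place of $\tau^{10}$ and with $\log(1/\delta)$ no longer multiplied by $d$. The only results quoted are Hoeffding's lemma and Ville's inequality.

Sections~\ref{sec:prelim} and~\ref{sec:problem} state these two tools and the model. Section~\ref{sec:main} contains the whole proof. Section~\ref{sec:example} settles a question of conditioning in the assumptions of \cite{kim}, and Section~\ref{sec:conclusion} concludes.

\medskip\noindent\textbf{Notation.} We write $\|\cdot\|_2$ for the Euclidean and operator norms, $\|\cdot\|_1$ for the $l_1$-norm, and $w^i$ for the $i$th entry of a vector $w$. The closed Euclidean unit ball of $\R^d$ is $B$, and $\nu$ is the uniform probability measure on $B$. A sum $\sum_{t<T}$ runs over $t=0,\dots,T-1$.

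\section{Preliminaries}\label{sec:prelim}

We use the same sub-Gaussian norm as \cite{kim}.

\begin{definition}[Sub-Gaussian vectors]
A random vector $w\in\R^d$ has $\|w\|_{\psi_2}\le\sigma$ if $\E\exp((v^\top w)^2/\sigma^2)\le2$ for all $v\in B$.
\end{definition}

Since $e^s\ge1+s+s^2/2$ for $s\ge0$, such a vector satisfies
\begin{equation}\label{moments}
\E(v^\top w)^2\le\sigma^2,\qquad \E(v^\top w)^4\le2\sigma^4\qquad(v\in B).
\end{equation}

\begin{lemma}[Hoeffding's lemma \cite{hoeffding}]\label{lem:hoeffding}
A random variable $s\in[-1,1]$ satisfies $\E e^{hs}\le\exp(h\,\E s+h^2/2)$ for all $h\in\R$.
\end{lemma}

\begin{lemma}[Ville's inequality \cite{ville,howard}]\label{lem:ville}
Let $(\F_t)_{t\ge t_0}$ be a filtration, and let $X_t$ be $\F_{t+1}$-measurable with $\E[e^{X_t}\mid\F_t]\le1$. For $u>0$, with probability at least $1-e^{-u}$, all partial sums $X_{t_0}+\dots+X_t$ are at most $u$.
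\end{lemma}

Lemma~\ref{lem:ville} is the maximal inequality for the nonnegative supermartingale $\exp(X_{t_0}+\dots+X_t)$.

\section{Problem Formulation}\label{sec:problem}

The states obey $x_{t+1}=A^*x_t+w_t$ for $t\ge0$. Let $\F_t$ be the $\sigma$-field generated by $x_0,w_0,\dots,w_{t-1}$, and write $\E_t=\E[\,\cdot\mid\F_t]$. The following are Assumptions 1--4 of \cite{kim}, with the second and third interchanged.

\begin{assumption}[Operator norm]\label{as:norm}
$\|A^*\|_2<1$.
\end{assumption}

\begin{assumption}[Probabilistic attack]\label{as:attack}
There is $p\in(0,1]$ such that, given $\F_t$, the disturbance $w_t$ is set to zero with probability $1-p$ and is drawn from an attack distribution with probability $p$. The attack distribution may depend on $\F_t$ in any way, and $\E_t^{a}$ denotes expectation under it.
\end{assumption}

\begin{assumption}[Sub-Gaussian norm]\label{as:subg}
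For some $\sigma_w>0$, the state $x_0$ and every attack distribution have $\psi_2$-norm at most $\sigma_w$.
\end{assumption}

\begin{assumption}[Non-degeneracy]\label{as:nondeg}
For some $\lambda>0$, we have $\E_t^{a}[(x+w_t)(x+w_t)^\top]\succeq\lambda^2I_d$ for all $x\in\R^d$ and $t\ge0$.
\end{assumption}

Both $\sigma_w$ and $\lambda$ refer to the disturbance at an attack time, which is how the proofs in \cite{kim} use them. Section~\ref{sec:example} treats the other possible readings.

Taking $x=-\E_t^aw_t$ shows that $y^\top w_t$ has variance at least $\lambda^2$ under attack, for every unit vector $y$. Hence $\lambda\le\sigma_w$ by \eqref{moments}. We set
\begin{equation}\label{params}
\tau=\frac{\sigma_w}{\lambda}\ge1,\qquad
G=\sum_{j\ge0}\|(A^*)^j\|_2\in\Bigl[1,\ \frac1{1-\|A^*\|_2}\Bigr].
\end{equation}

\begin{definition}[Exact recovery]
Exact recovery holds at time $T$ if $A^*$ is the unique minimizer over $A\in\R^{d\times d}$ of $J_T(A)=\sum_{t<T}\|x_{t+1}-Ax_t\|_1$.
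\end{definition}

\section{Main Results}\label{sec:main}

\subsection{Conditions for the Exact Recovery}

This subsection is deterministic. For $y\in\R^d$ and $1\le i\le d$, let
\begin{equation}\label{slope}
f_T^i(y)=\sum_{t<T}z_t^i(y),\qquad
z_t^i(y)=\begin{cases}|y^\top x_t|,&w_t^i=0,\\ \operatorname{sgn}(w_t^i)\,y^\top x_t,&w_t^i\ne0.\end{cases}
\end{equation}
Each $f_T^i$ is convex and positively homogeneous. The following criterion is \cite[Theorem 1]{kim}.

\begin{theorem}\label{thm:criterion}
If $f_T^i(y)>0$ for all $i$ and all $y\ne0$, then exact recovery holds at time $T$.
\end{theorem}

\begin{proof}
In both cases of \eqref{slope}, $|w_t^i+y^\top x_t|-|w_t^i|\ge z_t^i(y)$. If $y_i^\top$ is the $i$th row of $A^*-A$, summing gives $J_T(A)-J_T(A^*)\ge\sum_if_T^i(y_i)$, which is positive for $A\ne A^*$.
\end{proof}

The next lemma shows that it is enough to control most points $y$.

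\begin{lemma}[From most directions to all]\label{lem:volume}
Let $\mathcal H$ be a family of convex, positively homogeneous functions $\R^d\to\R$. For $0<m\le M$, put $\epsilon=m/(4M)$ and
\[
U=\{y\in B:\ m\|y\|_2\le f(y)\le M\|y\|_2\ \text{ for all }f\in\mathcal H\}.
\]
If $\nu(B\setminus U)<\epsilon^d/2$, then $f(y)>0$ for all $f\in\mathcal H$ and all $y\ne0$.
\end{lemma}

\begin{proof}
Suppose that $f(y_0)\le0$ with $f\in\mathcal H$ and $\|y_0\|_2=1$. For $v\in U$, the point $y=(1-\epsilon)y_0+\epsilon v\in B$ has norm at least $1-2\epsilon\ge1/2$, and convexity gives $f(y)\le\epsilon f(v)\le m/4<m\|y\|_2$. So $B\setminus U$ contains a translate of $\epsilon U$. As $\nu(U)\ge1/2$, this gives $\nu(B\setminus U)\ge\epsilon^d/2$, a contradiction.
\end{proof}

\subsection{Exact Recovery under a Sign Margin}

Both scenarios will be special cases of the following condition.

\begin{assumption}[Sign margin]\label{as:margin}
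There is $\gamma\in(0,1]$ such that, for all $t$ and $i$, both $\Prob(w_t^i>0\mid\F_t)$ and $\Prob(w_t^i<0\mid\F_t)$ are at most $(1-\gamma)/2$.
\end{assumption}

\begin{lemma}[A fixed direction]\label{lem:fixed}
Suppose that Assumptions \ref{as:norm}--\ref{as:margin} hold, and let $K=G\tau^3/\gamma$. Fix $y\in\R^d$ and $u\ge1$. With probability at least $1-(d+2)e^{-u}$,
\begin{equation}\label{twosided}
\frac{\|y\|_2}{256K}\le\frac{f_T^i(y)}{\sigma_wG\,pT}\le8\|y\|_2
\qquad\text{for all $i$ and all }T\ge\frac{2^{18}K^2u}{p}.
\end{equation}
\end{lemma}

\begin{proof}
By scaling, assume $\|y\|_2=1$ and $\sigma_w=1$, so that $\lambda=1/\tau\le1$. Let $a_t=|y^\top x_t|$ be the stake at time $t$. Each of \eqref{game}, \eqref{lower} and \eqref{upper} below comes from Lemma~\ref{lem:ville}, and so holds for all $T\ge1$ at once with probability at least $1-e^{-u}$.

\medskip\noindent\emph{Step 1: The game is favorable.}
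Fix $i$. Then $z_t^i(y)=s_ta_t$, where $s_t=-1$ if $w_t^i\,y^\top x_t<0$ and $s_t=1$ otherwise. Since $y^\top x_t$ is $\F_t$-measurable, Assumption~\ref{as:margin} gives $\E_ts_t\ge\gamma$. Let $\theta=1/(512GK)$. By Lemma~\ref{lem:hoeffding}, $X_t=\theta(\gamma-s_t)a_t-\theta^2a_t^2/2$ satisfies $\E_te^{X_t}\le1$. Hence
\begin{equation}\label{game}
f_T^i(y)\ge\gamma\sum_{t<T}a_t-\frac\theta2\sum_{t<T}a_t^2-\frac u\theta .
\end{equation}

\noindent\emph{Step 2: The stakes are not too small.}
Given $\F_t$, we have $a_{t+1}=|b+W|$, where $b=y^\top A^*x_t$ is a constant and $W=y^\top w_t$. Under the attack distribution, let $W'$ be an independent copy of $W$ and let $D=W-W'$. Then $|b+W|+|b+W'|\ge|D|$. Moreover $\E D^2\ge2\lambda^2$, and $\E D^4\le16\,\E W^4\le32$ by \eqref{moments}.

For all real $s$ we have $e^{-|s|}\le1-s^2+s^4$: the right side is at least $1$ if $|s|\ge1$, and $e^{-|s|}\le e^{-s^2}\le1-s^2+s^4/2$ otherwise. With $h=\lambda/\sqrt{32}\le\lambda$, it follows that
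\[
\bigl(\E_t^ae^{-\lambda a_{t+1}}\bigr)^2\le\E e^{-h|D|}\le1-2h^2\lambda^2+32h^4=1-\frac{\lambda^4}{32}\le\Bigl(1-\frac{\lambda^4}{64}\Bigr)^2 .
\]
Without an attack, $e^{-\lambda a_{t+1}}\le1$. So $\E_te^{-\lambda a_{t+1}}\le1-p\lambda^4/64$, and we may take $X_t=p\lambda^4/64-\lambda a_{t+1}$. Hence
\begin{equation}\label{lower}
\sum_{t<T}a_t\ge\frac{\lambda^3p(T-1)}{64}-\frac u\lambda\ge\frac{pT}{64\tau^3}-2\tau u .
\end{equation}

\noindent\emph{Step 3: The stakes are not too large.}
Put $w_{-1}=x_0$, so that $x_t=\sum_{j=0}^t(A^*)^jw_{t-1-j}$. The weights $\pi_j=\|(A^*)^j\|_2/G$ sum to $1$, and $y^\top(A^*)^j=G\pi_jv_j^\top$ for some deterministic $v_j\in B$. Thus $a_t/G\le\sum_{j=0}^t\pi_j|v_j^\top w_{t-1-j}|$. The function $\phi(s)=(s+s^2)/2$ is convex and increasing on $[0,\infty)$ with $\phi(0)=0$. Applying Jensen's inequality and summing over $t$ gives
\[
\sum_{t<T}\phi(a_t/G)\le\sum_{k=-1}^{T-2}Q_k,\qquad Q_k=\sum_{j\ge0}\pi_j\,\phi(|v_j^\top w_k|).
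\]
Since $\phi(s)\le s^2+1/8$, Jensen's inequality also gives $e^{Q_k}\le e^{1/8}\sum_j\pi_j\exp((v_j^\top w_k)^2)$. Assumption~\ref{as:subg} and $2e^{1/8}<e$ now yield $\E e^{Q_{-1}}\le e$, and $\E_ke^{Q_k}\le1-p+pe\le e^{2p}$ for $k\ge0$. We may therefore take $X_{-1}=Q_{-1}-1$, with $\F_{-1}$ trivial, and $X_k=Q_k-2p$. Hence
\begin{equation}\label{upper}
\frac1G\sum_{t<T}a_t+\frac1{G^2}\sum_{t<T}a_t^2\le4pT+2+2u .
\end{equation}

\noindent\emph{Conclusion.}
With probability at least $1-(d+2)e^{-u}$, we have \eqref{lower}, \eqref{upper}, and \eqref{game} for every $i$. Let $pT\ge2^{18}K^2u$. The right side of \eqref{upper} is then at most $8pT$, so $f_T^i(y)\le\sum_{t<T}a_t\le8GpT$. Substituting \eqref{lower} and \eqref{upper} into \eqref{game}, and using $\gamma/\tau^3=G/K$ and $\gamma\tau\le GK$, we obtain
\[
f_T^i(y)\ge\frac{GpT}{64K}-2GKu-\frac{GpT}{128K}-512GKu\ge\frac{GpT}{256K}. \qedhere
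\]
\end{proof}

Averaging over $y$ now gives the main theorem.

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{as:norm}--\ref{as:margin} hold, and let $K=G\tau^3/\gamma$ and $\delta\in(0,1]$. With probability at least $1-\delta$, exact recovery holds simultaneously at all times
\begin{equation}\label{time}
T\ge\frac{2^{18}K^2}{p}\Bigl(d\log(2^{16}K)+\log\frac1\delta\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
Let $u=d\log(2^{16}K)+\log(1/\delta)$. In Lemma~\ref{lem:volume}, let $\mathcal H$ be the countable family of functions $f_T^i/(\sigma_wGpT)$ with $T$ as in \eqref{time}. Take $m=1/(256K)$ and $M=8$, so that $\epsilon=1/(2^{13}K)$. By Lemma~\ref{lem:fixed} and Fubini's theorem, $\E\,\nu(B\setminus U)\le(d+2)e^{-u}$. Markov's inequality and $2(d+2)\le8^d$ give
\[
\Prob\bigl(\nu(B\setminus U)\ge\epsilon^d/2\bigr)\le2(d+2)(2^{13}K)^de^{-u}\le\delta .
\]
Outside this event, Lemma~\ref{lem:volume} and Theorem~\ref{thm:criterion} give exact recovery at every such $T$.
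\end{proof}

\begin{remark}[Stability]
Assumption~\ref{as:norm} was used only to make $G$ finite. Theorem~\ref{thm:main} therefore holds whenever $A^*$ has spectral radius less than $1$.
\end{remark}

\begin{remark}[Origin of the ingredients]
Combining a martingale bound with lower and upper bounds on the states is the pattern of the least-squares analysis in \cite{simchowitz}, and \eqref{game} is a standard time-uniform Chernoff bound \cite{howard}. Step 2 is a Laplace-transform form of the Paley--Zygmund comparison of second and fourth moments; it replaces the lemma that \cite{kim} takes from \cite{zhang}. Lemma~\ref{lem:volume} rests on the same volume scaling as covering-number bounds. Shrinking a set toward a distinguished point is the device used for universal portfolios in \cite{blum}, and averaging over a random direction in place of a net is in the spirit of \cite{oliveira}.
\end{remark}

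\subsection{Exact Recovery under Sign-restricted and Arbitrary Disturbances}

It remains to read off Theorems 2 and 3 of \cite{kim}. In Scenario 1, that paper writes each entry of an attack as $w_t^i=\alpha_t^i\beta_t^i$, where $\beta_t^i>0$ and $\Prob(\alpha_t^i>0\mid\F_t)=\Prob(\alpha_t^i<0\mid\F_t)$. We use only the consequence that the two signs of $w_t^i$ are equally likely.

\begin{theorem}\label{thm:scenarios}
Suppose that Assumptions \ref{as:norm}--\ref{as:nondeg} hold, and that either
\begin{enumerate}
\item $\Prob(w_t^i>0\mid\F_t)=\Prob(w_t^i<0\mid\F_t)$ for all $t$ and $i$, with $0<p<1$ and $\gamma=1-p$; or
\item $0<p<0.5$ and $\gamma=1-2p$.
\end{enumerate}
Given $\delta\in(0,1]$, with probability at least $1-\delta$, exact recovery holds simultaneously at all times $T$ satisfying \eqref{target} with $C=2^{22}$.
\end{theorem}

\begin{proof}
Each sign of $w_t^i$ has conditional probability at most $p/2$ in the first case and at most $p$ in the second. In both cases this bound equals $(1-\gamma)/2$, so Theorem~\ref{thm:main} applies.

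Let $\Lambda\ge1$ denote the last factor of \eqref{target}. By \eqref{params}, $K\le\tau^3/(\gamma(1-\|A^*\|_2))$. Hence $\log K\le3\Lambda$, while $\log(1/\delta)\le\Lambda$ and $\log2^{16}\le12\Lambda$. The parenthesis in \eqref{time} is thus at most $16d\Lambda$. Since $\tau^6\le\tau^{10}$, condition \eqref{target} implies \eqref{time}.
\end{proof}

\section{An Example on the Conditioning}\label{sec:example}

This section is not needed for the proof above. As displayed in \cite{kim}, the sub-Gaussian and non-degeneracy conditions are both conditioned on $\F_t$ alone, with the latter required at attack times. We check the readings that differ from ours.

Suppose first that non-degeneracy refers to the full conditional law of $w_t$. That law has $\psi_2$-norm at most $\sigma_w$ under either reading of the sub-Gaussian condition. We may then call it the attack distribution and apply Theorem~\ref{thm:main} with $1$ in place of $p$ and the same $\gamma$. This gives \eqref{target}, even without the factor $1/p$.

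Suppose next that non-degeneracy refers to the attack distribution, while the sub-Gaussian bound refers only to the full law. Then $\E_t^a\exp((v^\top w_t)^2/\sigma_w^2)\le1+1/p$ for $v\in B$. By Jensen's inequality, Assumption~\ref{as:subg} holds with $\sigma_w\sqrt{\log_2(1+1/p)}$. So Theorems~\ref{thm:main} and~\ref{thm:scenarios} hold with $\tau\sqrt{\log_2(1+1/p)}$ in place of $\tau$, which changes only constants when $p$ is bounded away from zero. Some loss is unavoidable under this reading, because \eqref{target} itself then fails as $p\to0$.

\begin{example}
Let $d=2$, $A^*=0$, $x_0=0$, $p\le1/e$ and $L=\log(1/p)$. Let the attacks be independent copies of $(\zeta,\sqrt L\,\eta\,\zeta')$, where $\zeta,\zeta'$ are uniform signs, $\eta$ is Bernoulli$(1/L)$, and the three are independent. Both scenarios apply. An attack has covariance $I_2$, so $\lambda=1$. Since $\|w_t\|_2^2\le2L$, we have $\E_t\exp(\|w_t\|_2^2/2)\le1-p+pe^L\le2$, so the full law has $\psi_2$-norm at most $\sqrt2$.

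For $\delta=1/2$, the right side of \eqref{target} would thus be $O(1/p)$. However, with probability at least $1-pT/L$ the second entries of $x_0,\dots,x_{T-1}$ all vanish, and $J_T$ does not depend on the second column of $A$. Exact recovery with probability $1/2$ therefore requires $T\ge\log(1/p)/(2p)$.
\end{example}

\section{Conclusion}\label{sec:conclusion}

The two recovery theorems of Kim and Lavaei have a common cause: each sign of each disturbance entry has conditional probability bounded below one half by a fixed margin. Three supermartingales turn this margin into linear growth of the slope along a fixed direction, and convexity extends positivity to all directions. The resulting recovery time is at most the original one up to an absolute constant, and the guarantee holds uniformly in time and for every stable matrix.

\begin{thebibliography}{99}
\bibitem{simchowitz} M. Simchowitz, H. Mania, S. Tu, M. I. Jordan, and B. Recht, ``Learning without mixing: Towards a sharp analysis of linear system identification,'' in \emph{Conference on Learning Theory}, 2018.
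\bibitem{xu} W. Xu, E.-W. Bai, and M. Cho, ``Outliers and random noises in system identification: A compressed sensing approach,'' arXiv:1207.4104, 2012.
\bibitem{bako} L. Bako and H. Ohlsson, ``Analysis of a nonsmooth optimization approach to robust estimation,'' arXiv:1402.1899, 2014.
\bibitem{feng} H. Feng and J. Lavaei, ``Learning of dynamical systems under adversarial attacks,'' in \emph{IEEE Conference on Decision and Control}, 2021.
\bibitem{yalcin} B. Yalcin, H. Zhang, J. Lavaei, and M. Arcak, ``Exact recovery for system identification with more corrupt data than clean data,'' \emph{IEEE Open Journal of Control Systems}, 2025.
\bibitem{zhang} H. Zhang, B. Yalcin, J. Lavaei, and E. D. Sontag, ``Exact recovery guarantees for parameterized nonlinear system identification problem under sparse disturbances or semi-oblivious attacks,'' \emph{Transactions on Machine Learning Research}, 2025.
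\bibitem{kim} J. Kim and J. Lavaei, ``Prevailing against adversarial noncentral disturbances: Exact recovery of linear systems with the $l_1$-norm estimator,'' arXiv:2410.03218, 2024.
\bibitem{partial} J. Kim and J. Lavaei, ``System identification from partial observations under adversarial attacks,'' arXiv:2504.00244, 2025.
\bibitem{huber} J. Kim and J. Lavaei, ``Huber-based robust system identification with near-optimal guarantees across independent and adversarial regimes,'' arXiv:2603.27586, 2026.
\bibitem{composite} J. Kim and J. Lavaei, ``System identification under noise and attack regimes: Agnostic and composite robustness,'' arXiv:2602.07288, 2026.
\bibitem{hoeffding} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{Journal of the American Statistical Association}, vol. 58, 1963.
\bibitem{ville} J. Ville, \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.
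\bibitem{howard} S. R. Howard, A. Ramdas, J. McAuliffe, and J. Sekhon, ``Time-uniform Chernoff bounds via nonnegative supermartingales,'' \emph{Probability Surveys}, vol. 17, 2020.
\bibitem{blum} A. Blum and A. Kalai, ``Universal portfolios with and without transaction costs,'' \emph{Machine Learning}, vol. 35, 1999.
\bibitem{oliveira} R. I. Oliveira, ``The lower tail of random quadratic forms with applications to ordinary least squares,'' \emph{Probability Theory and Related Fields}, vol. 166, 2016.
\end{thebibliography}

\end{document}
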